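# Sharp Sparsity Thresholds in Multivariate Response Regression with Hidden Variables and Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a regression of $m$ responses on $p$ features and $K$ hidden variables. Each feature affects at most $k\ge1$ responses, and each error is correlated with at most $d$ other errors. The positions and sizes of these effects and correlations are unknown. The sparsity condition under which Bing, Cheng, Feng and Ning (2022) identify the coefficient matrix forces $d=O(m/K)$. We determine how far it can be relaxed. For almost every loading matrix, if $d$ is even and $m-2d-1\ge4K\sqrt m$, the coefficient matrix is identifiable if and only if
$$m-K\ge\max\{2k,\ 2d+1+\min(2d+1,2k)\}.$$
For odd $d$ we locate the threshold to within two. Its first-order form remains valid for $K=o(m/\log m)$. In part of the identifiable region, the row space of the loadings is not identifiable.

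For fixed $K$, sub-Gaussian data and well-spread loadings, the same first-order boundary governs inference from $n$ observations, under sparsity conditions that allow $p>n$. Strictly inside it, confidence intervals of length $O(n^{-1/2})$ exist when the target feature is weakly enough confounded. Strictly outside it, the worst-case length is at least of the order of that confounding, for every $n$.

## 1 Introduction

When many responses are measured on the same units, an unrecorded variable such as a laboratory batch tends to affect most of them. It confounds the regression, but it also leaves a trace in the covariance of the responses, and this trace can be used for adjustment. The trace is harder to read when responses are correlated for other reasons too, as genes in a common pathway are. This paper asks how much of such correlation can be tolerated.

We work with the model of Bing, Cheng, Feng and Ning (2022),
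$$Y=\Theta^TX+B^TZ+E.\tag{1}$$
Here $Y\in\mathbb R^m$ and $X\in\mathbb R^p$ are observed, $Z\in\mathbb R^K$ is hidden, and $E$ is independent of $(X,Z)$ with covariance $\Sigma_E$. All variables are centered. Put $\Sigma=\mathrm{Cov}(X)$, $A=\Sigma^{-1}\mathrm{Cov}(X,Z)$ and $W=Z-A^TX$. We take $\Sigma$ and $\mathrm{Cov}(W)$ to be nonsingular and scale $Z$ so that $\mathrm{Cov}(W)=I_K$. The second moments of $(X,Y)$ then carry the same information as $\Sigma$ together with
$$F=\Theta+AB,\qquad \Psi=B^TB+\Sigma_E.\tag{2}$$

Bing et al. give two routes to identifying $\Theta$ when $\Sigma_E$ is not diagonal. Their Theorem 1 bounds norms of $\Sigma_E$ and $\Theta$ and recovers $\Theta$ in the limit $m\to\infty$. Their Remarks 1 and 2 use sparsity instead. Suppose that each row of $\Theta$ has at most $k$ nonzero entries, each row of $\Sigma_E$ has at most $d$ nonzero off-diagonal entries, and any $K$ columns of $B$ are linearly independent. Their conditions are then
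$$(d+1)\max_j\,[P_B]_{jj}\le c,\qquad 2k\le m-K,\tag{3}$$
where $P_B$ projects onto the row space of $B$ and $c$ is a small constant. The first condition recovers $P_B$ from $\Psi$, and the second recovers $\Theta$ from $F$ and $P_B$. Since $P_B$ has trace $K$, (3) forces $d<cm/K$. We find the limit of this second route.

### 1.1 Related literature

For diagonal $\Sigma_E$, identification of the loadings is classical (Anderson and Rubin, 1956; Bekker and ten Berge, 1997), and Sturma et al. (2025) treat sparse loadings. The bound on $k$ in (3) is due to Wang et al. (2017). Grzebyk et al. (2004) allow correlated errors with a known pattern. Farnè (2026) studies how many factors are needed when residual dependence belongs to a declared class. For an unknown pattern, the standard tool is rank-sparsity incoherence (Chandrasekaran et al., 2011; Hsu et al., 2011), which is the source of the first condition in (3).

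The closest mathematical work is on low-rank matrix completion by rigidity theory (Singer and Cucuringu, 2010; Jackson et al., 2016). Garamvölgyi et al. (2025) show that, for $m$ large relative to $K$, a generic positive semidefinite matrix of rank $K$ is determined by about $(m+K)/2$ entries from each row. Up to an additive constant and the range of $K$, this gives the sufficient condition for the row space in our Theorem 1(b). Identifying $\Theta$ calls for something different: a description of all completions when far fewer than half of the entries are known and uniqueness fails.

We borrow several techniques. Random vertex orderings are used as in Villányi (2025), and colorings with connected pairs of classes as in Krivelevich et al. (2023). Using one spare vertex to pass from finitely many completions to a single one follows Jackson et al. (2016). Grouping vertices with similar neighborhoods follows Lovász and Szegedy (2010).

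### 1.2 Main contributions

The first contribution is the identifiability threshold. Theorem 1 gives it for generic loadings when $m-2d-1\ge4K\sqrt m$, exactly for even $d$ and to within two for odd $d$. The number of hidden variables enters additively, whereas it enters (3) multiplicatively. To first order, the identifiable region is
$$\max\{k,\ d+\min(d,k)\}<m/2,\tag{4}$$
which has three regimes:

| Error sparsity | $\Theta$ identifiable | Row space of $B$ identifiable |
|---|---|---|
| $d<m/4$ | when $k<m/2$ | yes |
| $m/4<d<m/2$ | when $k<m/2-d$ | no |
| $d>m/2$ | no | no |

The second contribution concerns large $K$. Theorem 2 shows that (4) remains the first-order boundary for generic loadings when $K=o(m/\log m)$. Proposition 3 shows that the exact formula can fail when $K$ is of order $\sqrt m$. It also shows that genericity cannot be replaced by linear independence of every $K$ columns.

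The third contribution is statistical. For fixed $K$ and under the assumptions of Section 4.1, Theorem 4 gives an estimator with the lasso rate and a confidence interval throughout the interior of (4). Theorem 5 gives a lower bound outside it, with bounded error variances.

Section 2 treats identifiability, Section 3 defines the procedure, and Section 4 analyzes it. All proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. For a matrix $M$, the symbols $M_j$, $M_J$ and $M_{l\cdot}$ denote a column, a set of columns, and a row regarded as a column vector. The standard basis vectors are $e_1,e_2,\dots$. Throughout, $m>K\ge1$, $k\ge1$ and $d\ge0$.

## 2 Identifiability of $\Theta$

Let $\mathcal M(k,d)$ be the set of tuples $(\Theta,A,B,\Sigma_E)$ such that each row of $\Theta$ has at most $k$ nonzero entries and $\Sigma_E$ is positive definite with at most $d$ nonzero off-diagonal entries per row. The matrices $A\in\mathbb R^{p\times K}$ and $B\in\mathbb R^{K\times m}$ are unrestricted.

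A quantity is *identifiable at $B$* if it takes the same value on any two members of $\mathcal M(k,d)$ that have the same $(F,\Psi)$ and of which one has loading matrix $B$. For Gaussian variables, equal second moments mean equal laws. Our negative results therefore also apply to identification from the full distribution.

We call $B$ *generic* if its entries are algebraically independent over $\mathbb Q$. Lebesgue almost every matrix is generic, and any $K$ columns of a generic matrix are linearly independent. Nothing is assumed to be generic about $\Theta$, $A$, $\Sigma_E$ or the competing model. Define
$$T(q)=\max\{2k,\ q+\min(q,2k)\},\qquad q_d=\begin{cases}2d+1,&d\text{ even},\\ 2d,&d\text{ odd}.\end{cases}$$

**Theorem 1.**

*(a) Suppose that any $K$ columns of $B$ are linearly independent. If $m-K<T(q_d)$, then $\Theta_{11}$ is not identifiable at $B$. If $m-K<2q_d$, then the row space of the loadings is not identifiable at $B$.*

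*(b) Suppose that $B$ is generic and*
$$m-2d-1\ge4K\sqrt m.\tag{5}$$
*If $m-K\ge T(2d+1)$, then $\Theta$ is identifiable at $B$. If $m-K\ge2(2d+1)$, then the row space of the loadings is identifiable at $B$.*

The main example behind (a) divides the responses into two groups. It multiplies the loadings of one hidden variable by $t$ in the first group and by $1/t$ in the second. Covariances between the groups are unchanged. The changes within the groups are shared between the two error covariance matrices.

Part (b) rests on the fact that every ambiguity is piecewise linear, with large pieces. Given two loading matrices $B$ and $B'$, a *cell* is a set of the form $\{j:B'_j=GB_j\}$ with $G$ invertible.

**Lemma 1.** *Let $B$ be generic and let $B'\in\mathbb R^{K\times m}$ be arbitrary. Suppose that, for every $i$, the equality $B_i^TB_j=B_i'^TB_j'$ holds for at least $D$ indices $j\ne i$.*

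*(a) If $D\ge4K\sqrt m$, every index lies in a cell of size at least $D$.*

*(b) For each $\eta>0$ there is $c>0$ such that, if $K\le cm/\log m$ and $D\ge2\eta m$, every index lies in a cell of size at least $D-\eta m$.*

The second part of the lemma allows $K$ to be almost proportional to $m$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $B$ is generic, $K\le cm/\log m$ and*
$$2\max\{k,\ d+\min(d,k)\}\le(1-\varepsilon)m,\tag{6}$$
*then $\Theta$ is identifiable at $B$.*

By Theorem 1(a), the conclusion fails once the left side of (6) exceeds $m-K$. The next result explains the two hypotheses of Theorem 1(b).

**Proposition 3.**

*(a) Let $B$ be generic, $m=K+2d+2k+1$, $2k+K-1\le2d$ and $d+1\le\binom K2$. Then $m-K=T(2d+1)$, but $\Theta_{11}$ is not identifiable at $B$.*

*(b) Let $m\ge\max(4,2K)$ and $h=\lceil3\log_2m\rceil$. There is a matrix $B$, any $K$ of whose columns are linearly independent, at which $\Theta_{11}$ is not identifiable whenever $k\ge3mh/K$ and $d\ge3mh^2/K$.*

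Part (a) applies with $d$ and $k$ proportional to $m$ and $K$ of order $\sqrt m$. In that regime, (5) has the right order for an exact formula. Part (b) shows that, under the rank condition alone, the order $m/K$ in (3) cannot be improved by more than a factor $\log^2m$ for such $k$.

**Remark 1 (Comparison with condition (3)).** Take $m=20000$ and $K=10$. Condition (3) requires $d<2000c$ for a small constant $c$. For generic loadings, Theorem 1 allows $(d,k)=(4997,9995)$ and $(d,k)=(7000,2994)$. At the second pair, $P_B$ is not identifiable. An argument that first recovers $P_B$ therefore cannot reach the boundary for $\Theta$.

**Remark 2 (Unknown number of hidden variables).** A competitor with fewer hidden variables is covered by padding its loading matrix with zero rows. Among models with generic loadings, it thus suffices to know an upper bound on $K$ that satisfies the conditions of Theorem 1(b) or Theorem 2.

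## 3 Methodology

We observe $n$ independent copies of $(X,Y)$, stacked as the rows of $\mathbf X$ and $\mathbf Y$. Since $P_B$ may be unidentifiable, we retain all models that fit the data and show that they nearly agree on $\Theta$. The candidates form the class $\mathcal P$ of Section 4.1, which has a feature sparsity parameter $s\ge1$. Put
$$\rho=\sqrt{s\log(p+m)/n},$$
and let $\tau$ be a large constant.

### 3.1 Estimation of $\Theta$

Let $\widehat\Gamma$ be the sample second moment matrix of $(X,Y)$, and let $\Gamma_P$ be its expectation under $P$. Call $P\in\mathcal P$ *compatible* if
$$|v^T(\widehat\Gamma-\Gamma_P)v|\le\tau\rho\,v^T\Gamma_Pv\quad\text{whenever }\|v\|_0\le4s+2.\tag{7}$$
Let $\widehat\Theta$ be the coefficient matrix of any compatible model, and zero if there is none.

### 3.2 Inference on $\Theta_{11}$

Using the parameters of a candidate $P$, put $\omega=\Sigma^{-1}e_1$ and
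$$U_j(P)=\frac1n\,\omega^T\mathbf X^T(\mathbf Y_j-\mathbf X\Theta_j)-A_{1\cdot}^TB_j.$$
This is the usual debiasing score, centered at its mean under $P$. A compatible model is *accepted* if
$$U_1(P)^2+\frac1m\sum_{j=1}^mU_j(P)^2\le\frac{\tau^2}n.\tag{8}$$
Let $\widehat I$ be the closed convex hull of the values of $\Theta_{11}$ over accepted models. All constraints are semialgebraic in the data and the second-order parameters, so these definitions can be made measurable.

## 4 Theoretical analysis

### 4.1 Assumptions

In this section $K$ is fixed. Given constants $C_0\ge2$, $c_0>0$ and $\gamma\in(0,1)$, and a number $a>0$ that may vary with $n$, let $\mathcal P$ consist of the models (1) that satisfy the following conditions.

**Assumption 1.** Every linear combination $\xi$ of the coordinates of $(X,Z,E)$ satisfies $\mathbb Ee^{\xi}\le\exp\{C_0^2\mathrm{Var}(\xi)/2\}$. Moreover, $\lambda_{\min}(\Sigma)\ge1/C_0$, $\|\Sigma_{SS}\|_{\rm op}\le C_0$ for $|S|\le s$, $\|\mathrm{Cov}(Z)\|_{\rm op}\le C_0$ and $\max_j[\Sigma_E]_{jj}\le C_0$.

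**Assumption 2.** The parameters belong to $\mathcal M(k,d)$. The matrix $\Theta$ has at most $s$ nonzero rows, $\|\Sigma^{-1}e_1\|_0\le s$, and $\|A_{1\cdot}\|_2\le a$.

**Assumption 3.** We have $\max_j\|B_j\|_2\le C_0$. For each unit vector $v$, at most $\gamma m$ indices satisfy $|v^TB_j|<c_0$.

Assumption 3 is a quantitative rank condition. Suppose that the columns of $B$ are drawn independently from a bounded distribution that gives no mass to any hyperplane. By compactness and uniform convergence over slabs, the assumption then holds with probability tending to one, for any $\gamma$ and suitable $c_0,C_0$. We do not require $W$ to be independent of $X$.

### 4.2 Rate of convergence and length of the interval

**Theorem 4.** *Fix $\varepsilon,\alpha\in(0,1)$. There is $\gamma_0=\gamma_0(K,\varepsilon)>0$, and there are positive constants $\tau,c,C$ depending only on $(K,\varepsilon,\alpha,c_0,C_0)$, such that the following holds. Assume (6), $\gamma\le\gamma_0$, $m\ge8/\varepsilon$ and $\rho\le c$. Under every $P\in\mathcal P$, with probability at least $1-\alpha$,*
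$$\max_j\|\widehat\Theta_j-\Theta_j\|_2\le C\rho\qquad\text{and}\qquad\Theta_{11}\in\widehat I.$$
*For every sample, the length of $\widehat I$ is at most $C(n^{-1/2}+\rho^2+a\rho)$.*

### 4.3 Lower bound outside the region

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and let $a\le1$. Suppose that some matrix satisfies Assumption 3 with $(2c_0,C_0/2)$ in place of $(c_0,C_0)$. If $m\ge m_0(\varepsilon)$ and*
$$2\max\{k,\ d+\min(d,k)\}\ge(1+\varepsilon)m,\tag{9}$$
*then $\mathcal P$ contains two Gaussian models with the same law of $(X,Y)$ whose values of $\Theta_{11}$ differ by at least $c'a$, where $c'=c'(\varepsilon,c_0,C_0)>0$. Consequently, for every $n$, any interval with coverage $1-\alpha$ over $\mathcal P$ has length at least $c'a$ with probability at least $1-2\alpha$ under these models.*

Suppose that $s\log(p+m)=O(\sqrt n)$, $a\sqrt n\to\infty$ and $a^2s\log(p+m)=O(1)$. In the setting of the two theorems, intervals of length $O(n^{-1/2})$ then exist under (6) and do not exist under (9).

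**Remark 3 (Comparison with Theorem 2 of Bing et al.).** That theorem requires $\|\Sigma_E\|_{\rm op}=O(1)$ and $\max_l\|\Theta_{l\cdot}\|_1=o(m/\sqrt n)$. Theorem 4 allows $\|\Sigma_E\|_{\rm op}$ of order $m$, coefficients of any size, and a large but fixed $m$. Neither result contains the other. Ours needs exact zeros, Assumption 3 and a sparser $\Sigma^{-1}e_1$. Our procedure also uses the constants of the class and an exhaustive search. We do not claim Gauss–Markov efficiency or computational efficiency for it.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra Appl.* 264, 255–263.

Bing, X., Cheng, W., Feng, H. and Ning, Y. (2022). Inference in high-dimensional multivariate response regression with hidden variables. arXiv:2201.08003.

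Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 572–596.

Farnè, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.

Garamvölgyi, D., Jackson, B., Jordán, T. and Villányi, S. (2025). Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. Preprint.

Grzebyk, M., Wild, P. and Chouanière, D. (2004). On identification of multi-factor models with correlated residuals. *Biometrika* 91, 141–151.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 217–232.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57, 7221–7234.

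Jackson, B., Jordán, T. and Tanigawa, S. (2016). Unique low rank completability of partially filled matrices. *J. Combin. Theory B* 121, 432–462.

Komlós, J. and Simonovits, M. (1996). Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, vol. 2.

Krivelevich, M., Lew, A. and Michaeli, P. (2023). Rigid partitions: from high connectivity to random graphs. Preprint.

Lovász, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31, 1621–1641.

Sturma, N., Kranzlmueller, M., Portakal, I. and Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

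Villányi, S. (2025). Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *J. Combin. Theory B* 173.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45, 1863–1894.

## Appendix A. Main proofs

Primes denote the parameters of a second model. Two models have the same $(F,\Psi)$ exactly when
$$\Theta'-\Theta=AB-A'B',\qquad\Sigma_E-\Sigma_E'=B'^TB'-B^TB.\tag{10}$$
In the examples we use that a row with at most $2k$ nonzero entries is a difference of two rows with at most $k$ each.

### A.1 Proof of Lemma 1: covering by cells

Equip $\mathbb R^{2K}$ with the nondegenerate form
$$\langle(x,x'),(y,y')\rangle=x^Ty-x'^Ty',\tag{11}$$
and let $\perp$ refer to this form. Put $u_j=(B_j,B'_j)$. Call distinct indices $i,j$ *neighbors* if $\langle u_i,u_j\rangle=0$. Index $i$ has $D_i\ge D$ neighbors.

The letter $V$ always denotes a $K$-dimensional subspace, so $V^\perp$ is also $K$-dimensional. Write $J(V)=\{j:u_j\in V\}$. Since any $K$ columns of $B$ are independent, we have three facts.

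(F1) Any $K$ of the vectors $u_j$ in $V$ span $V$. Hence $|J(V)\cap J(V')|\le K-1$ for $V\ne V'$.

(F2) If $|J(V)|\ge K$, then $V=\{(x,G_Vx):x\in\mathbb R^K\}$ for some matrix $G_V$.

(F3) If $|J(V)|\ge K$ and $i$ has $K$ neighbors in $J(V^\perp)$, then $J(V)$ is a cell containing $i$. Indeed, $u_i\in V^{\perp\perp}=V$ by (F1), and orthogonality gives $G_V^TG_{V^\perp}=I_K$.

**Part (a).** The hypothesis and $D\le m$ give $K^2m/D\le D/16$ and $D\ge16K^2$.

*Step 1: most neighborhoods concentrate on a subspace.* Call $i$ *good* if some $J(V)$ contains at least half of its neighbors, and *bad* otherwise.

Order $[m]$ arbitrarily. Let $r_i$ be the dimension of the span of the $u_j$ over the neighbors $j$ that precede $i$. Adjoin the coordinates of the $u_i$ to $\mathbb Q$ in this order. The vector $u_i$ satisfies $r_i$ independent linear equations over the preceding field, so it raises the transcendence degree by at most $2K-r_i$. The final field contains the $Km$ algebraically independent entries of $B$. Hence $Km\le\sum_i(2K-r_i)$, that is,
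$$\sum_i(r_i-K)_+\le\sum_i(K-r_i)_+.\tag{12}$$

Now choose the order uniformly at random. The number $n_i$ of neighbors preceding $i$ is uniform on $\{0,\dots,D_i\}$ and independent of the relative order of the neighbors. Since $r_i\ge\min(K,n_i)$,
$$\mathbb E(K-r_i)_+\le\frac{K(K+1)}{2(D_i+1)}\le\frac{K^2}D.$$
If $i$ is bad, the vector of its $(K+1)$st neighbor lies outside the span of those of the first $K$ with probability at least $1/2$. Thus
$$\mathbb P(r_i>K)\ge\frac12\Big(1-\frac{K+1}{D+1}\Big)\ge\frac13.$$
Taking expectations in (12) shows that at most $3K^2m/D<D/4$ indices are bad.

*Step 2: a few cells cover every index.* Let $\mathcal V=\{V:|J(V)|\ge D/2\}$ and $L=|\mathcal V|$. We claim that $L\le3m/D$. Otherwise take $L_0=\lfloor3m/D\rfloor+1$ members. By (F1), their index sets have a union of size at least
$$\frac{L_0}2\{D-(L_0-1)(K-1)\}\ge\frac{L_0D}3>m,$$
which is impossible.

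Each good index lies in $J(V^\perp)$ for some $V\in\mathcal V$, by (F1). An arbitrary index $i$ has at least $3D/4$ good neighbors. At least $3D/(4L)\ge D^2/(4m)\ge K$ of them lie in a single $J(V^\perp)$. By (F3), $i$ lies in a cell $J(V)$ with $V\in\mathcal V$.

*Step 3: these cells have size at least $D$.* Fix $V\in\mathcal V$. Suppose that every $i\in J(V)$ has a neighbor $\phi(i)\notin J(V^\perp)$. In either the increasing or the decreasing order of $[m]$, the index $\phi(i)$ precedes $i$ for at least $D/4$ indices $i\in J(V)$. Use that order.

Start from the field generated by the entries of the $L$ matrices $G_{V'}$, $V'\in\mathcal V$, and adjoin the columns of $B$ one at a time. By Step 2, adjoining $B_j$ also adjoins $B'_j$. For each of the indices $i$ just described,
$$x\longmapsto\langle(x,G_Vx),u_{\phi(i)}\rangle$$
is a nonzero linear form over the preceding field that vanishes at $B_i$. Such a column raises the transcendence degree by at most $K-1$. Hence
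$$Km\le K^2L+Km-D/4.$$
This contradicts $K^2L\le3D/16$.

Some $i\in J(V)$ therefore has all its neighbors in $J(V^\perp)$, so $|J(V^\perp)|\ge D$. In particular $V^\perp\in\mathcal V$. The same argument applied to $V^\perp$ gives $|J(V)|\ge D$.

**Part (b).** Let $c_1=c_1(\eta)$ be as in Lemma 3. Taking $c$ small makes $m$ as large and $K/m$ as small as we need. Let $\mathcal V=\{V:|J(V)|\ge c_1m\}$. Counting a union with (F1), as in Step 2, gives $|\mathcal V|\le L:=2/c_1$.

Call an ordered pair $(v,j)$ of neighbors *explained* if $u_j\in V$ and $u_v\in V^\perp$ for some $V\in\mathcal V$. By Lemma 3, fewer than $\eta^2m^2$ pairs are unexplained. Discard the indices $v$ that begin at least $\eta m$ unexplained pairs. Also discard those lying in $J(V^\perp)$ for two different $V\in\mathcal V$. At most $\eta m+L^2K$ indices are discarded.

Each remaining $v$ begins at least $D-\eta m$ explained pairs, all through the same $V$. Thus $v\in J(V^\perp)$ and $|J(V)|\ge D-\eta m$. Any index $i$ has at least $\eta m-L^2K\ge LK$ remaining neighbors, so $K$ of them share the same $V$. Now apply (F3). ∎

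### A.2 Proof of Theorems 1 and 2: identifiability

*Theorem 1(a).* Choose $J_0\subset[m]\setminus\{1\}$ of size $K-1$ and a unit vector $v$ orthogonal to the columns of $B_{J_0}$. Then $x_j=v^TB_j$ is nonzero at exactly the other $m-K+1$ indices.

If $m-K+1\le2k$, take $B'=B$, $\Sigma_E=\Sigma_E'=I_m$, $A=e_1v^T$ and $A'=0$. Then (10) can be satisfied in $\mathcal M(k,d)$, with $\Theta'_{11}-\Theta_{11}=x_1\ne0$.

Otherwise $m-K<T(q_d)$ gives $m-K+1\le q_d+\min(q_d,2k)$. Partition $[m]\setminus J_0$ into $J_1$ and $J_2\ni1$ with $|J_1|\le q_d$ and $|J_2|\le\min(q_d,2k)$. Apply Lemma 2 with $\ell=d$, $w=1$ and $a=1$.

For the row space, choose both $J_1$ and $J_2$ nonempty and of size at most $q_d$, and apply Lemma 2 with $a=0$. The row $v^TB'$ vanishes on $J_0$ and is not a multiple of $v^TB$. Every element of the row space of $B$ that vanishes on $J_0$ is such a multiple, so the row spaces differ.

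*Theorem 1(b) and Theorem 2.* Suppose that (10) holds for two members of $\mathcal M(k,d)$. The hypothesis of Lemma 1 then holds with $D=m-2d-1$.

Suppose that every index lies in a cell of size at least $m-q$, and let $J$ be such a cell. If $J\ne[m]$, there is a second such cell, and the two share at most $K-1$ indices. Then $2(m-q)-(K-1)\le m$. Thus
$$J\ne[m]\quad\Longrightarrow\quad m-K<2q.\tag{13}$$
In particular, if $m-K\ge2q$, then $B'=GB$ with $G$ invertible, and the row spaces agree.

Next suppose that $\Theta'_{li}\ne\Theta_{li}$. Choose $J\ni i$, with matrix $G$. For $j\in J$,
$$\Theta'_{lj}-\Theta_{lj}=(A_{l\cdot}-G^TA'_{l\cdot})^TB_j.$$
This linear form in $B_j$ is nonzero, so it vanishes at no more than $K-1$ indices. Hence $|J|\le2k+K-1$. If $J=[m]$, this gives $m-K<2k$. Otherwise it gives $m-K<q+2k$, and (13) applies as well. In both cases $m-K<T(q)$.

Under (5), Lemma 1(a) allows $q=2d+1$, which proves Theorem 1(b). For Theorem 2, use Lemma 1(b) with $\eta=\varepsilon/4$; note that $D\ge\varepsilon m-1\ge2\eta m$ when $c$ is small. This allows $q=2d+1+\varepsilon m/4$, and for small $c$,
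$$T(q)\le T(2d)+2+\varepsilon m/2\le(1-\varepsilon/2)m+2\le m-K.\qquad∎$$

### A.3 Proof of Proposition 3

*Part (a).* Partition $[m]$ into $J_1$ of size $2d+2$ and $J_2\ni1$ of size $2k+K-1$. Choose $J_0\subset J_2\setminus\{1\}$ of size $K-1$. Let $v$ be the vector of signed maximal minors of $B_{J_0}$, which is orthogonal to its columns. Decompose the complete graph on $J_1$ into $2d+1$ perfect matchings and fix one of them.

There is a symmetric matrix $Q$ with $Qv=v$ and $B_i^TQB_j=0$ for every matched pair. It suffices to check that the $K+d+1$ linear functionals of $Q$ on the left sides are independent. Independence means that some polynomial in $B$ is nonzero, so by genericity one example is enough. Take $B_{J_0}=(e_2,\dots,e_K)$ and assign to the matched pairs distinct pairs $(e_x,e_y)$ with $2\le x\le y\le K$. There are $\binom K2\ge d+1$ of these, and the functionals then read distinct entries of $Q$.

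For $t>1$ close to one, let $G=\{I_K+(t^2-1)Q\}^{1/2}$, so that $Gv=tv$. Put $B'_j=GB_j$ on $J_1$ and $B_j'=G^{-1}B_j$ on $J_2$. With $A=e_1v^T$ and $A'=A/t$, the only nonzero row of $AB-A'B'$ has support $J_2\setminus J_0$. This set has size $2k$ and contains 1.

Off the diagonal, $B'^TB'-B^TB$ is supported on the other $2d$ matchings of $J_1$ and on the complete graph on $J_2$. The latter is also a union of at most $2d$ matchings. Assign $d$ matchings from each group to $\Sigma_E$, and the rest, with the opposite sign, to $\Sigma'_E$. Choose large diagonals with the difference required by (10). Both models then belong to $\mathcal M(k,d)$.

*Part (b).* For each $j$, let $S_j$ be the set of values of $h$ independent uniform draws from $[2K]$. The probability that, for some $r\le K$, some $r$ of these sets lie within a set of size $r$ is at most
$$\sum_{r\ge1}(m\cdot2K\cdot2^{-h})^r\le\sum_{r\ge1}m^{-r}\le1/3.$$
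By the Chernoff bound, the probability that some coordinate is drawn at least $3mh/K$ times is at most $2K\,2^{-3mh/K}<1/3$. Fix sets for which neither event occurs.

Let $u_j\in\mathbb R^{2K}$ have support $S_j$, with all nonzero entries algebraically independent. By Hall's theorem, any $K$ of these vectors are linearly independent. Choose a $K$-dimensional subspace $N$, close to $\{0\}\times\mathbb R^K$, that meets the span of any $K$ of them trivially. The form (11) is negative definite on $N$ and positive definite on $N^\perp$. Let $B_j$ and $B'_j$ be the coordinates of the components of $u_j$ in orthonormal bases of $N^\perp$ and $N$. Then any $K$ columns of $B$ are independent, and
$$B_i^TB_j-B_i'^TB_j'=\langle u_i,u_j\rangle.$$

The right side vanishes unless $S_i$ meets $S_j$, so this matrix has at most $3mh^2/K$ nonzero entries per row. Take $\Sigma_E=\lambda I_m$ with $\lambda$ large and define $\Sigma_E'$ by (10). Finally, fix a coordinate in $S_1$. Its value on $u_j$ has the form $v^TB_j-v'^TB'_j$. It is nonzero for $j=1$ and for at most $3mh/K$ indices in all. Take $A=e_1v^T$, $A'=e_1v'^T$ and $\Theta=0$, and define $\Theta'$ by (10). ∎

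### A.4 Proof of Theorem 4

Implied constants depend only on $(K,\varepsilon,\alpha,c_0,C_0)$. Take $\gamma_0\le\varepsilon/8$ from Lemma 4. Assumption 3 then gives
$$\|w\|_2^2\lesssim\frac1m\sum_{j\in J'}(w^TB_j)^2\quad\text{whenever }|J'|\ge\varepsilon m/2.\tag{14}$$

*Step 1: the true model is accepted.* Apply Lemma 7 to each set of at most $4s+2$ coordinates of $(X,Y)$ and take a union bound. For large $\tau$ and $\tau\rho\le1/3$, condition (7) holds with probability at least $1-\alpha/2$.

Since $\mathbb E[(\omega^TX)Z]=A_{1\cdot}$, the score $U_j$ is the centered average of $n$ copies of $(\omega^TX)(B_j^TZ+E_j)$. Assumptions 1 and 3 give $\mathbb EU_j^2\lesssim1/n$. By Markov's inequality, (8) also holds with probability at least $1-\alpha/2$ for large $\tau$. The remaining steps are deterministic.

*Step 2: two compatible models $P,P'$ have close moments.* Let $\xi,\zeta$ be linear forms that together involve at most $4s+2$ coordinates of $(X,Y)$. By (7), their sample cross moment is within $\tau\rho\,\mathrm{sd}_P(\xi)\mathrm{sd}_P(\zeta)$ of $\mathrm{Cov}_P(\xi,\zeta)$, and likewise for $P'$. As $\tau\rho\le1/3$, their variances under $P'$ are at most twice those under $P$. Hence
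$$|\mathrm{Cov}_P(\xi,\zeta)-\mathrm{Cov}_{P'}(\xi,\zeta)|\le3\tau\rho\,\mathrm{sd}_P(\xi)\,\mathrm{sd}_P(\zeta).\tag{15}$$

Let $S$ be the union of the row supports of $\Theta,\Theta'$ and the supports of $\omega,\omega'$. Then $1\in S$ and $|S|\le4s$. Under $P$, let $Z=\widetilde A^TX_S+\widetilde W$ be the linear projection of $Z$ on $X_S$, and put $\widetilde\Sigma=\mathrm{Cov}(\widetilde W)$. We have $\|\widetilde A\|_{\rm op}\le C_0$ and $I_K\preceq\widetilde\Sigma\preceq C_0I_K$. Regressing the responses on $X_S$ gives coefficients and residual covariance
$$f_j=\Theta_{Sj}+\widetilde AB_j,\qquad\widetilde\Psi=B^T\widetilde\Sigma B+\Sigma_E.$$

Consider the linear forms $R_j=Y_j-f_j^TX_S$. Under $P$ they have bounded variance and are uncorrelated with $X_S$. Under $P'$,
$$\mathrm{Cov}(X_S,R_j)=\Sigma'_{SS}(f_j'-f_j),\qquad\mathrm{Cov}(R_i,R_j)=\widetilde\Psi'_{ij}+(f'_i-f_i)^T\Sigma'_{SS}(f_j'-f_j).$$
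Also $\omega_S=\Sigma_{SS}^{-1}e_1$. Thus (15) yields
$$\max_j\|f_j'-f_j\|_2+\max_{i,j}|\widetilde\Psi'_{ij}-\widetilde\Psi_{ij}|+\|\omega'-\omega\|_2\lesssim\rho.\tag{16}$$

Each row of $\Sigma_E-\Sigma_E'$ has at least $m-2d-1$ zeros. The matrices $\widetilde\Sigma^{1/2}B$ and $\widetilde\Sigma'^{1/2}B'$ satisfy Assumption 3 with $C_0^{3/2}$ in place of $C_0$, so Lemma 4 applies to them. It shows that every index lies in a set $J$ for which there is a matrix $G$ with
$$|J|\ge2k+\varepsilon m/2,\qquad\max_{j\in J}\|B_j'-GB_j\|_2\lesssim\rho.\tag{17}$$

*Step 3: estimation.* For $j\in J$, (16) and (17) give
$$\Theta'_{Sj}-\Theta_{Sj}=QB_j+z_j,\qquad Q=\widetilde A-\widetilde A'G,\qquad\|z_j\|_2\lesssim\rho.$$
Each coordinate $l$ of the left side vanishes for at least $\varepsilon m/2$ indices in $J$. By (14), $\|Q_{l\cdot}\|_2^2\lesssim m^{-1}\sum_{j\in J}(z_j)_l^2$. Summing over $l$ gives $\|Q\|_F\lesssim\rho$. Since the sets $J$ cover $[m]$,
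$$\max_j\|\Theta_j'-\Theta_j\|_2\lesssim\rho.\tag{18}$$
With Step 1, this proves the bound for $\widehat\Theta$.

*Step 4: length of the interval.* Let $P,P'$ be accepted. Write $\widehat\Sigma=\mathbf X^T\mathbf X/n$ and $g_j=\mathbf X^T(\mathbf Y_j-\mathbf X\Theta_j)/n$. Then
$$U_j(P)-U_j(P')=(\omega-\omega')^Tg_j+\omega'^T\widehat\Sigma(\Theta_j'-\Theta_j)-A_{1\cdot}^TB_j+A_{1\cdot}'^TB_j'.$$
By compatibility of $P$ and (16), the first term is $(\omega-\omega')^T\Sigma AB_j+O(\rho^2)$. By compatibility of $P'$ and (18), the second is $\Theta'_{1j}-\Theta_{1j}+O(\rho^2)$. Choose $J\ni1$ in (17). On $J$, the last term is $A_{1\cdot}'^TGB_j+O(a\rho)$. Hence there is a vector $w$, not depending on $j$, such that
$$\Theta'_{1j}-\Theta_{1j}=w^TB_j+U_j(P)-U_j(P')+O(\rho^2+a\rho),\qquad j\in J.$$
The left side vanishes for at least $\varepsilon m/2$ indices in $J$. By (14) and (8), $\|w\|_2\lesssim n^{-1/2}+\rho^2+a\rho$. Taking $j=1$ and using (8) again completes the proof. ∎

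### A.5 Proof of Theorem 5

Take $\Sigma=I_p$, with $X,W,E$ independent and Gaussian. Let $B$ be the matrix in the hypothesis, with its columns permuted so that $\|B_1\|_2\ge2c_0$. Put $v=B_1/\|B_1\|_2$.

If $2k\ge m$, take $B'=B$, $\Sigma_E=\Sigma_E'=I_m$, $A=ae_1v^T$ and $A'=0$, and split the first row of $AB$ between $\Theta'$ and $-\Theta$. The values of $\Theta_{11}$ differ by $a\|B_1\|_2$.

Otherwise (9) gives $2d+\min(2d,2k)\ge(1+\varepsilon)m$, so $d\ge m/4$. Put $\ell=\lceil2/\varepsilon\rceil$, $w=\lfloor d/(\ell+1)\rfloor$ and $q=2\ell w$. For large $m$ we have $q\ge2d/(1+\varepsilon)$, and hence $q+\min(q,2k)\ge m$. Partition $[m]$ into $J_1$ and $J_2\ni1$ with $|J_1|\le q$ and $|J_2|\le\min(q,2k)$.

Apply Lemma 2 with a constant $t\in(1,2)$ so close to one that
$$(t-1)C_0/2\le c_0,\qquad(\ell+2)(t^2-1)C_0^2/4\le1.$$
Both loading matrices satisfy Assumption 3. All error variances are at most 2, and $\mathrm{Cov}(Z)\preceq2I_K$. Both models thus belong to $\mathcal P$, and their values of $\Theta_{11}$ differ by at least $2c_0(1-t^{-2})a$.

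In either case the data have the same law under the two models. An interval with coverage $1-\alpha$ therefore contains both values with probability at least $1-2\alpha$. ∎

## Appendix B. Technical lemmas

### B.1 The lemma used for the lower bounds

**Lemma 2.** *Let $v$ be a unit vector and $x_j=v^TB_j$. Let $\ell\ge0$ and $w\ge1$ be integers, and let $t>1$ and $a\ge0$. Suppose that $x_j=0$ outside two disjoint sets $J_1$ and $J_2\ni1$, each of size at most $q_\ell w$. If $a>0$, suppose also that $|J_2|\le2k$. Put*
$$B'_j=B_j+(t_j-1)x_jv,$$
*where $t_j=t$ on $J_1$, $t_j=1/t$ on $J_2$, and $t_j=1$ elsewhere. Put $A=ae_1v^T$ and $A'=A/t$. These matrices extend to two members of $\mathcal M(k,(\ell+1)w-1)$ that satisfy (10). In both, only the first row of the coefficient matrix can be nonzero, and the $j$th error variance is at most $1+(\ell+2)(t^2-1)x_j^2$. Moreover, $\Theta'_{11}-\Theta_{11}=a(1-t^{-2})x_1$.*

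*Proof.* The first row of $AB-A'B'$ equals $a(1-t^{-2})x_j$ on $J_2$ and vanishes elsewhere. Splitting it defines $\Theta$ and $\Theta'$. Next,
$$B_i'^TB_j'-B_i^TB_j=(t_it_j-1)x_ix_j.$$
This equals $\kappa_rx_ix_j$ on $J_r\times J_r$, where $\kappa_1=t^2-1$ and $\kappa_2=t^{-2}-1$, and it vanishes elsewhere.

There is a graph on $q_\ell$ vertices such that both it and its complement have maximum degree at most $\ell$. For even $\ell$, join the points of $\mathbb Z_{2\ell+1}$ at distance at most $\ell/2$. For odd $\ell$, take the complete bipartite graph with sides of size $\ell$. Let $H$ and $\bar H$ be the two adjacency matrices, and put
$$N_r=(\ell+1)\kappa_1I+\kappa_r(I+H),\qquad N_r'=(\ell+1)\kappa_1I-\kappa_r\bar H.$$
Both are positive semidefinite because $|\kappa_r|\le\kappa_1$. Every entry of $N_r-N_r'$ equals $\kappa_r$.

Divide each $J_r$ into $q_\ell$ blocks of size at most $w$, and let $b(j)$ be the block of $j$. Let $\Sigma_E-I_m$ have entries $x_ix_j[N_r]_{b(i)b(j)}$ on $J_r\times J_r$ and zeros elsewhere. Define $\Sigma_E'$ from $N_r'$ in the same way. These matrices are positive definite, have at most $(\ell+1)w$ nonzero entries per row, and satisfy (10) and the variance bound. ∎

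### B.2 The lemma used in the proof of Lemma 1(b)

We use the notation of Section A.1, with $B$ generic.

**Lemma 3.** *For each $\eta>0$ there are $c_1,c>0$ such that the following holds when $K\le cm/\log m$. Every set of at least $\eta^2m^2$ ordered pairs of neighbors contains a set $\{v\}\times J'$ with $|J'|\ge c_1m$, where $J'\subset J(V)$ and $u_v\in V^\perp$ for some $V$.*

*Proof.* By a random bipartition of $[m]$, we can retain at least a quarter of the pairs as the edges of a bipartite graph, with first entries on the left. Lemma 5 gives a left set $I$, a right set $J$ and constants $\theta,c_2$. We work in the graph between $I$ and $J$.

*Step 1: a coloring.* Call two vertices of $I$ *linked* if they have at least $\theta^2|J|$ common neighbors. Each $i\in I$ is linked to all but fewer than $\theta|I|$ vertices. Otherwise the remaining vertices and the neighborhood of $i$ would violate the density bound in Lemma 5. Hence, for any two vertices of $I$, at least $|I|/2$ vertices are linked to both.

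Fix $v\in I$ and put $I_0=I\setminus\{v\}$. Color $I_0\cup J$ independently and uniformly with $K$ colors. Consider the following sets:

- the neighborhood in $I_0$ of a vertex of $J$;
- the vertices of $I_0$ linked to two given vertices;
- the common neighborhood of two linked vertices.

There are at most $3m^2$ of them, each of size at least $\theta^2c_2m-1$. The probability that one of them misses a color is at most $3m^2K\exp\{-(\theta^2c_2m-1)/K\}$, which is below one for small $c$. Fix a coloring $\chi$ under which none does.

For any colors $x,y$, the graph between the left vertices of color $x$ and the right vertices of color $y$ is connected. Indeed, any two of its left vertices are joined by a walk of length four, and each of its right vertices has a neighbor in it.

*Step 2: algebraic dependence.* Consider the polynomial map that sends vectors $b_l\in\mathbb R^K$, $l\in I_0\cup J$, to the products $b_i^Tb_j$ along the edges. At the point $b_l=e_{\chi(l)}$, the kernel of its derivative is given by
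$$(\dot b_i)_{\chi(j)}+(\dot b_j)_{\chi(i)}=0\quad\text{for every edge }ij.$$
These equations split into $K^2$ systems in disjoint variables, one for each pair of colors. By connectivity, each system has a one-dimensional solution space. The derivative therefore has rank $r=K(|I_0|+|J|-K)$. By the Jacobian criterion and genericity, $r$ of the edge values $B_i^TB_j$ are algebraically independent.

These values are also entries of $M=B_{I_0}'^TB'_J$. If $M$ has rank $K'\le K$, its entries are rational functions of $K'(|I_0|+|J|-K')$ of them. This number is less than $r$ when $K'<K$. So $M$ has rank $K$, and its entries are algebraic over the field generated by the edge values. In particular they are algebraic over $\mathbb K=\mathbb Q(B_{I_0},B_J)$.

*Step 3: the spare vertex.* Let $J'$ be the neighborhood of $v$ in $J$, so that $|J'|\ge c_1m\ge K$ with $c_1=\theta c_2$. As $B'_{I_0}$ has rank $K$, we have $\ker B'_{J'}=\ker M_{J'}$. This kernel has a basis of vectors $\lambda$ with entries algebraic over $\mathbb K$. For each of them,
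$$B_v^TB_{J'}\lambda=B_v'^TB'_{J'}\lambda=0.$$
The entries of $B_v$ are algebraically independent over $\mathbb K$, so $B_{J'}\lambda=0$. Thus $\ker B'_{J'}\subset\ker B_{J'}$, and the vectors $u_j$, $j\in J'$, span a space $V$ of dimension exactly $K$. Each of them is orthogonal to $u_v$. ∎

### B.3 The lemma used in the proof of Theorem 4

**Lemma 4.** *There is $\gamma_0(K,\varepsilon)\in(0,\varepsilon/8]$ with the following property. Assume (6) and $m\ge8/\varepsilon$, and let $B,B'$ satisfy Assumption 3 with $\gamma\le\gamma_0$. Suppose that each set*
$$N_i=\{j:|B_i^TB_j-B_i'^TB_j'|\le\delta\}$$
*has size at least $m-2d-1$. Then every index lies in a set $J$ with $|J|\ge2k+\varepsilon m/2$ for which there is a matrix $G$ satisfying $\max_{j\in J}\|B'_j-GB_j\|_2\le C\delta$. Here $C=C(K,c_0,C_0)$.*

*Proof.* Each $N_i$ is cut out from the points $(B_j,B_j')\in\mathbb R^{2K}$ by two half-spaces. The family therefore has VC dimension bounded in terms of $K$. By Lemma 6, $[m]$ can be partitioned into at most $L=L(K,\varepsilon)$ classes, within each of which $|N_i\triangle N_{i'}|\le\varepsilon m/(8K)$. Set $\gamma_0=\varepsilon/(8L)$.

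Fix $i$. Since $|N_i|\ge7\varepsilon m/8$, some class contains more than $\gamma m$ members of $N_i$. By Assumption 3, we can choose $i_1,\dots,i_K$ among them so that each $B'_{i_l}$ is at distance at least $c_0$ from the span of the preceding ones. With $I=\{i_1,\dots,i_K\}$ we have $|\det B'_I|\ge c_0^K$, so $B'_I$ has a bounded inverse.

The set $J_i=\bigcap_{l}N_{i_l}$ contains $i$, by symmetry, and has size at least $m-2d-\varepsilon m/4$. On this set,
$$\|B_j'-G_iB_j\|_2\lesssim\delta,\qquad G_i=(B_I'^T)^{-1}B_I^T.$$
If $k\le d$, then (6) gives $m-2d\ge2k+\varepsilon m$, and $J=J_i$ is large enough.

If $k>d$, then $4d\le(1-\varepsilon)m$. Any two sets $J_i,J_{i'}$ then share at least $\varepsilon m/2>\gamma m$ indices. Assumption 3, applied to each row of $G_i-G_{i'}$, gives $\|G_i-G_{i'}\|_{\rm op}\lesssim\delta$. We may therefore take $G=G_1$ and $J=[m]$, whose size is at least $2k+\varepsilon m$. ∎

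## Appendix C. Auxiliary lemmas

The first statement is a standard consequence of Szemerédi's regularity lemma (see Komlós and Simonovits, 1996). One takes a sufficiently regular pair of density at least $\delta$ and deletes its vertices of low degree.

**Lemma 5.** *Let $\delta\in(0,1)$ and $\theta=\delta/4$. There is $c_2>0$ such that, for large $m$, every bipartite graph with $m$ vertices and at least $\delta m^2$ edges has a left set $I$ and a right set $J$, both of size at least $c_2m$, with two properties. Each vertex of either set is adjacent to at least a fraction $\theta$ of the other set. Any subsets of $I$ and $J$ of relative size at least $\theta$ have edge density at least $\theta$ between them.*

**Lemma 6** (Haussler, 1995). *Let $\eta\in(0,1)$. In a family of subsets of $[m]$ with VC dimension at most $r$, any subfamily whose pairwise symmetric differences exceed $\eta m$ has at most $e(r+1)(2e/\eta)^r$ members. Hence the family can be divided into at most that many classes, within which symmetric differences are at most $2\eta m$.*

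**Lemma 7** (Vershynin, 2012, Remark 5.40, applied after whitening). *Let a centered vector in $\mathbb R^r$ have covariance $\Gamma$ and satisfy the moment generating function bound in Assumption 1. Let $\widehat\Gamma$ be the second moment matrix of $n$ independent copies. For every $t\ge0$, with probability at least $1-2e^{-ct^2}$,*
$$|v^T(\widehat\Gamma-\Gamma)v|\le\max(\delta,\delta^2)\,v^T\Gamma v\quad\text{for all }v,\qquad\delta=\frac{C\sqrt r+t}{\sqrt n},$$
*where $c$ and $C$ depend only on $C_0$.*
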